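# The Price of Minimising Responsibility in Multiagent Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parker, Grandi and Lorini showed that agents reach an achievable common goal without communicating if each picks a plan that anticipates no passive responsibility for failure. Such plans need not exist, whereas plans whose anticipated responsibility is minimal under set inclusion always do. We determine how large the common plan length, or horizon, may have to be before every combination of minimal plans succeeds. With two agents, a known initial state, a reachability goal and $n$ propositions, the first such horizon can be $2^{2^{2^{2^{2n-O(1)}}}}$, even though the goal is reachable in one step. This is optimal for these domains up to the additive constant. Deciding whether such a horizon exists is 3NEXPTIME-complete. We also settle the complexity of deciding whether plans free of anticipated passive responsibility exist at a given unary horizon, at some horizon, or at every horizon.

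## 1 Introduction

An agent is passively responsible for a failure if it could have prevented it by changing only its own plan. It *anticipates* this responsibility if its plan would incur it against some behaviour of the others. Parker, Grandi and Lorini [12] introduced anticipation as a tool for coordination. They proved that if nobody anticipates passive responsibility for missing an achievable goal, then the goal is achieved. They also reduced several questions about a given plan to classical planning, and asked about the complexity of finding plans that avoid responsibility.

Their coordination theorem says nothing when every plan of some agent carries a risk of responsibility. The natural extension is to *minimise* responsibility: an agent discards a plan whenever another would make it responsible in a strictly smaller set of circumstances. This rule can always be followed, and it succeeds whenever avoidance does. A designer would then like to choose a planning horizon at which the rule guarantees success.

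We show that the first such horizon can be quadruply exponential, and we give a matching upper bound. By comparison, agents who agree on a joint plan never need more than $2^n$ steps for a reachability goal over $n$ propositions. The gap comes from the way plans are compared. A poor plan remains eligible as long as, against every alternative, it can point to one scenario in which it does better. It can take an enormous horizon for the last poor plan to lose this defence.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the bounds on the horizon and the constructions behind them. Section 5 gives the complexity results, and Section 6 concludes. Full proofs are in the supplementary material.

## 2 Related Work

We use the planning model and definitions of Parker, Grandi and Lorini [12]. Their complexity results assume that a plan is part of the input, and stay within the second level of the polynomial hierarchy. Our questions quantify over plans and horizons.

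The same authors later studied responsibility minimisation and *inexcusable* passive responsibility [13]. De Giacomo, Lorini, Parker and Parretti [5] showed that avoiding anticipated passive responsibility corresponds to dominance, and that avoiding its inexcusable variant corresponds to being undominated, or best-effort [1]. We use the same correspondence. Their algorithms check a given reactive strategy in at most doubly exponential time. Our agents commit to action sequences, and we ask whether all their undominated choices fit together.

Undominated strategies are also studied in games on graphs, with perfect information by Brenguier, Raskin and Sassolas [3] and with imperfect information by Brenguier, Pauly, Raskin and Sankur [2]. We know of no earlier bound on the first horizon at which undominated plans coordinate.

Conformant planning is EXPSPACE-complete [9], and $\Sigma_2^p$-complete for deterministic domains and polynomial horizons [16]. The closest technical predecessor is the work of Gawrychowski, Lange, Rampersad, Shallit and Szykuła [7]. They prove that it is NEXPTIME-complete to decide whether a nondeterministic finite automaton (NFA) accepts all words of some length, and that the least such length can be doubly exponential. They also note the connection with games played without observations. Our results on avoidance are counterparts of these results for compactly described domains. Our results on minimisation lie a further exponential higher.

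We borrow the encoding of assignments by primes from Stockmeyer and Meyer [15], and the use of addressed blocks from Stockmeyer [14]. Related encodings give lower bounds for quantifier alternation over automatic relations [10, 8]. Our contributions are to realise the required alternation through dominance between agents with the same reachability goal, to control the exact set of successful horizons, and to obtain a sharp bound by dividing a counter between the actual and counterfactual histories.

## 3 Model

### 3.1 Planning Domains

We recall the model of [12]. A domain has finite sets of agents, actions and propositions, and a state is a set of propositions. Formulas $\gamma^+(i,a,p)$ and $\gamma^-(i,a,p)$ say when action $a$ of agent $i$ makes $p$ true or false. They may mention propositions and atoms $do(j,b)$ describing the concurrent actions. A proposition keeps its value if it has no effect or conflicting effects. The action *skip* is always available and has no effects.

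There is an initial state $s_0$. Each agent $i$ has an explicitly listed set $E_i\ni s_0$ of initial states that it considers possible. An *instance* is a domain with a goal $\omega$ in linear temporal logic over finite traces ($\mathrm{LTL}_f$). At *horizon* $k\ge1$, all plans, actual or counterfactual, are sequences of $k$ actions. A joint plan *succeeds* from a state if the resulting history satisfies $\omega$.

An instance is *simple* if it has two agents, $E_1=E_2=\{s_0\}$, and the goal "eventually $p$" for a proposition $p$. All our lower bounds use simple instances. We write $\exp_0(x)=x$ and $\exp_{d+1}(x)=2^{\exp_d(x)}$.

### 3.2 Avoiding and Minimising Responsibility

Fix a horizon. A *scenario* for $i$ consists of a state in $E_i$ and plans for all other agents. Let $S(\pi)$ be the set of scenarios in which the plan $\pi$ of $i$ succeeds. The scenarios in which $i$ bears causal passive responsibility (CPR) for $\neg\omega$ form the set
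$$B(\pi)=\Big(\bigcup_{\pi'}S(\pi')\Big)\setminus S(\pi).$$

**Definition 1 (Blameless and Minimal Plans).** A plan $\pi$ is *blameless* if $B(\pi)=\emptyset$. It is *minimal* if no plan $\pi'$ has $B(\pi')\subsetneq B(\pi)$.

In words, a blameless plan does not anticipate CPR. Equivalently, it does not anticipate contributive responsibility [12, Theorem 2].

Write $\pi\preceq\pi'$, and say that $\pi'$ is *above* $\pi$, if $S(\pi)\subseteq S(\pi')$. A plan is minimal exactly when no plan is strictly above it. These are the plans that do not anticipate inexcusable passive responsibility in the sense of [5]. Every plan has a minimal plan above it.

**Definition 2 (Working Horizons).** *Avoidance works* at $k$ if some joint plan of length $k$ succeeds from $s_0$ and every agent has a blameless plan of length $k$. *Minimisation works* at $k$ if every joint plan made of minimal plans of length $k$ succeeds from $s_0$. A rule *fails* where it does not work.

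If an agent has a blameless plan, then all its minimal plans are blameless. Hence the coordination theorem [12, Theorem 5] shows that minimisation works whenever avoidance does. The converse is false.

**Example 1 (Radio Contact).** Two robots each choose one of two channels and either high or low power. They make contact if both use high power, or if they share a channel and one uses high power. Skipping prevents contact. At horizon 1 no plan is blameless, since the partner might be at low power on either channel. However, the minimal plans are the two high-power ones, so minimisation works.

## 4 The Limits of Coordination

### 4.1 Bounds on the Horizon

In the next three theorems $C$ is an absolute constant and $n$ is sufficiently large. Every example is a simple instance with $n$ propositions, at most $C$ actions and size polynomial in $n$. In each, the goal is reachable in one step and neither agent can guarantee it alone. The upper bounds hold for all simple instances with $n$ propositions.

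**Theorem 1.** *There is an example in which minimisation works at some horizon, but at none below $\exp_4(2n-C)$. Conversely, if minimisation works at some horizon, then it works at one that is at most $\exp_4(2n+4)$.*

The theorem concerns the horizon over which plans are compared, rather than the time at which the goal is reached. In its example, success recurs periodically. Requiring it to persist saves exactly one exponential.

**Theorem 2.** *There is an example in which minimisation works exactly at the horizons greater than some $K\ge\exp_3(2n-C)$. There is another in which it fails at some horizon, but at none below $\exp_3(2n-C)$. Conversely, the first failing horizon, if there is one, is at most $\exp_3(2n+4)$. So is the last, if there are finitely many.*

Best-effort reactive strategies have a local characterisation [1, 5]. One might hope to recognise minimal plans similarly, for instance by tracking sets of possible states. The second example rules this out, since there are only $\exp_2(n)$ such sets.

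**Corollary 1.** *There is an example in which every NFA accepting exactly the minimal plans of agent 1 has at least $\exp_3(2n-C)$ states.*

The hypothesis of the original coordination theorem can also change its truth value very late.

**Theorem 3.** *There is an example in which avoidance first works at a horizon of at least $\exp_2(n-C)$, and one in which it first fails at a horizon of at least $\exp_3(n-C)$. When they exist, these horizons are at most $\exp_2(2n+4)$ and $\exp_3(2n+4)$ respectively.*

The upper bounds follow from automata constructions. The examples come from the next three lemmas.

### 4.2 From Puzzles to Planning Domains

A *monitor with $m$ bits* is a deterministic finite automaton (DFA) with states $\{0,1\}^m$, whose transitions and accepting states are given by propositional formulas. Tuples of words of equal length are read synchronously.

**Definition 3 (Puzzle).** A *puzzle* consists of non-empty alphabets $U,V,X$, a monitor $\mathcal K$ over $X$, and a monitor $\mathcal A$ over $U\times V\times X$. A word $v\in V^k$ *answers* $u\in U^k$ if $\mathcal A$ accepts $(u,v,w)$ for every $w\in X^k$ accepted by $\mathcal K$. The length $k$ is *covered* if every $u\in U^k$ has an answer.

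**Lemma 1.** *From a puzzle whose monitors each have at most $m$ bits, one can construct in polynomial time a simple instance with $m+6$ propositions, whose number of actions depends only on the alphabets. Its goal is reachable in one step, neither agent can guarantee it alone, and:*

1. *if $|U|\ge2$, minimisation works at $k$ if and only if $k$ is covered;*
2. *if $|U|=1$ and $\mathcal K$ accepts every word, then agent 2 always has a blameless plan, and agent 1 has one of length $k$ if and only if $k$ is covered.*

The idea is that agent 1 may bet on its partner spelling out a word $u$. A cooperative plan lies above this bet exactly when it can supply an answer to $u$. An unanswered word therefore leaves a bet among the minimal plans.

### 4.3 The Counterfactual History as Memory

In Lemma 1 the two monitors share their $m$ propositions. One runs in the actual history and the other in the history with which it is compared. This lets $m$ propositions measure distances of order $2^{2m}$, and accounts for the factor 2 in Theorems 1 and 2.

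An *$L$-pulse* is a word $c_1\dots c_k$ over $\{0,1\}$ such that, for some $r$, we have $c_t=1$ exactly when $t\equiv r\pmod L$. Its *ticks* are the positions carrying 1. A *checker* is an explicitly given DFA $\mathcal D$ over $U\times V\times\{0,1\}$. For a given $L$, a word $v$ *certifies* $u$ if $\mathcal D$ accepts $(u,v,c)$ for every $L$-pulse $c$ of the same length.

**Lemma 2.** *Let $\ell\ge1$, $L=2^\ell(2^\ell+1)$, and let $\mathcal D$ be a checker. In time polynomial in $\ell$ and $|\mathcal D|$ one can construct a puzzle with $|X|=4$ whose answers are exactly the certificates, and whose monitors have at most $\ell+\log_2|\mathcal D|+O(1)$ bits. With $2\ell$ in place of $\ell$ in this bound, $\mathcal K$ can be made to accept every word.*

### 4.4 Prescribing the Working Horizons

**Definition 4 (Row System).** A *row system* consists of an alphabet $\Delta$, DFAs *First* and *Last* over $\Delta$, a DFA *Step* over $\Delta^2$, and a flag. A number $h\ge1$ is a *height* at width $W$ if there are rows $r_0,\dots,r_h\in\Delta^W$ such that *First* accepts $r_0$, *Step* accepts each $(r_{j-1},r_j)$, and *Last* accepts $r_h$. The number 0 is a height exactly when the flag is set. We write $H(W)$ for the set of heights.

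In words, the heights are the possible running times of a nondeterministic process with $W$ cells of memory.

**Lemma 3.** *From a row system one can construct in polynomial time a checker $\mathcal D_1$ with $|U|=1$ and a checker $\mathcal D_2$ with $|U|\ge2$, whose alphabets depend only on $\Delta$, such that for all $L\ge2$ and $k\ge1$:*

1. *under $\mathcal D_1$, the word in $U^k$ has a certificate if and only if $\lfloor (k-1)/L\rfloor\in H(L)$;*
2. *under $\mathcal D_2$, every word in $U^k$ has a certificate if and only if $\lfloor (k-1)/(L2^L)\rfloor\notin H(2^L)$.*

Together, the lemmas turn a row system and a number $\ell$, written in unary, into two simple instances in polynomial time. With $L=2^\ell(2^\ell+1)$, they satisfy respectively
$$\text{avoidance works at }k\iff\Big\lfloor\frac{k-1}{L}\Big\rfloor\in H(L),\tag{1}$$
$$\text{minimisation works at }k\iff\Big\lfloor\frac{k-1}{L2^L}\Big\rfloor\notin H(2^L).\tag{2}$$
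For a fixed row system, they have $2\ell+O(1)$ and $\ell+O(1)$ propositions respectively.

*Proof of Theorem 1 (sketch of the lower bound).* Use a row system that guesses a $W$-bit modulus, counts modulo it, and accepts a non-zero remainder. Its first missing height is $\operatorname{lcm}(1,\dots,2^W-1)$. Now apply (2), where $W=2^L\ge\exp_2(2\ell)$. Details are in Section A.3. ∎

## 5 Complexity Results

We consider three questions for each rule.

> **GIVEN, SOME and EVERY HORIZON**
>
> VARIANTS: avoidance, minimisation.
>
> INPUT: An instance and, for GIVEN, a horizon $k$ in unary.
>
> QUESTION: Does the rule work at $k$, at some horizon, or at every horizon, respectively?

**Theorem 4.** *These problems are complete for the following classes under polynomial-time reductions. Membership holds for any number of agents and any $\mathrm{LTL}_f$ goal. Hardness holds for simple instances with a bounded number of actions.*

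| | GIVEN | SOME | EVERY |
|---|---|---|---|
| Avoidance | $\Sigma_2^p$ | EXPSPACE | co-2NEXPTIME |
| Minimisation | $\Pi_3^p$ | 3NEXPTIME | 2EXPSPACE |

The proof also gives the first row for the question whether one specified agent has a blameless plan. For passive and contributive responsibility, this answers the question in [12] about the existence of plans that do not anticipate responsibility.

The theorem also limits how far the reductions to classical planning in [12] can be extended. Propositional classical planning is in PSPACE [4]. By the space hierarchy theorem, SOME HORIZON has no polynomial-time reduction to it for avoidance, and not even an exponential-time reduction for minimisation.

## 6 Conclusions and Future Work

Minimising responsibility extends the coordination theorem of [12] to domains without blameless plans. We have shown that its guarantee can first appear at a quadruply exponential horizon, and that this is the worst case for simple instances. We have also classified the associated decision problems.

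For avoidance, we have determined the number of exponentials, but not whether the top exponent is $n$, $2n$ or something in between. It would also be useful to identify natural classes of domains in which minimisation, if it works at all, works at a short horizon.

## A Supplementary Material

### A.1 The Constructions

**Proof of Lemma 1.** Six propositions name the phases *start, match, answer, late, won* and *lost*. The other $m$ hold a state of $\mathcal K$ in phase *match* and a state of $\mathcal A$ in phase *answer*. The initial phase is *start*, and the goal is "eventually *won*".

Unless it skips, agent 1 chooses a mode in $\{\textit{match},\textit{answer},\textit{refuse}\}$ and letters $a\in U$, $b\in V$. Unless it skips, agent 2 chooses letters $a'\in U$, $x\in X$, whether to *offer*, and whether to *stop*. Formally, every action other than *skip* has all these fields, and each agent's irrelevant fields are ignored.

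If both agents skip, nothing changes. Otherwise a skip by agent 1 is read as a fixed action $(\textit{match},a_0,b_0)$, and the following rules apply.

- **Start.** If the mode is *refuse*, go to *lost*. If it is *answer* and agent 2 skips or offers, go to *won*. Otherwise enter the phase named by the mode, initialise its monitor, and apply that phase's rule in this same step.
- **Match.** If agent 2 skips or $a\ne a'$, go to *lost*. Otherwise $\mathcal K$ reads $x$. If agent 2 stops, go to *won* if $\mathcal K$ now accepts, and to *lost* if not.
- **Answer.** If agent 2 skips, go to *won*. Otherwise $\mathcal A$ reads $(a',b,x)$. If agent 2 stops, go to *won* if $\mathcal A$ now accepts, and to *late* if not.
- **Late.** Go to *won*.

The phases *won* and *lost* are permanent. Under these rules the next value of each proposition $p$ is a polynomial-size formula $f_p$ in the propositions and $do$-atoms. We implement them by setting $\gamma^+(i,\alpha,p)=f_p$ and $\gamma^-(i,\alpha,p)=\neg f_p$ for both agents and all actions $\alpha\ne\textit{skip}$.

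Mode *answer* together with an offer wins in one step. Agent 1 can prevent success by refusing. Agent 2 can prevent it by never skipping, offering or stopping.

Call a plan $\pi$ of agent 1 a match, answer or refusing plan according to its first action, counting *skip* as *match*. Let $u(\pi)$ and $v(\pi)$ be its sequences of letters, with $a_0$ and $b_0$ at skips. Let $\tau_v$ be a skip-free answer plan with $v(\tau_v)=v$. Let $\sigma(u,w)$ be a skip-free plan of agent 2 that spells $u$ and $w$, never offers, and stops at step $k$ only. The rules give four facts.

- **(a)** A match plan $\pi$ succeeds against $\sigma(u,w)$ if and only if $u(\pi)=u$ and $\mathcal K$ accepts $w$.
- **(b)** An answer plan $\pi$ succeeds against $\sigma(u,w)$ if and only if $\mathcal A$ accepts $(u,v(\pi),w)$, since no time remains to leave *late*.
- **(c)** Every $\tau_v$ succeeds against each plan that skips at some step, offers at the first step, or stops before step $k$.
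- **(d)** Any plan of agent 2 not listed in (c) either behaves as some $\sigma(u,w)$ or never stops. In the latter case nothing succeeds against it.

It follows that
$$\pi\preceq\tau_v\quad\text{whenever $\pi$ is a match plan and $v$ answers }u(\pi).\tag{3}$$

*Part 1, $k$ covered.* By (3), and since refusing plans never succeed, every plan of agent 1 has an answer plan above it. Call a plan of agent 2 *open* if it starts with a skip or an offer. Every plan of agent 2 has an open plan above it, because adding an offer to a first action other than *skip* can only turn failure into success.

Let $\pi$ and $\sigma$ be minimal. Choose an answer plan $\pi'\succeq\pi$ and an open plan $\sigma'\succeq\sigma$. Minimality gives $S(\pi)=S(\pi')$ and $S(\sigma)=S(\sigma')$. The pair $(\pi',\sigma')$ wins in the first step. Hence $(\pi,\sigma')$ succeeds, and therefore so does $(\pi,\sigma)$.

*Part 1, $k$ not covered.* Let $u$ have no answer. Then $\mathcal K$ accepts some $w_0\in X^k$, as otherwise every word would answer $u$. Take a minimal plan $\pi$ above a match plan spelling $u$. By (a), it succeeds against $\sigma(u,w)$ for every $w$ accepted by $\mathcal K$. So it does not refuse, and by (b) it is not an answer plan. Thus it is a match plan with $u(\pi)=u$.

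Choose $u'\in U^k$ with $u'_1\ne u_1$, and a minimal plan $\sigma\succeq\sigma(u',w_0)$. This $\sigma$ succeeds against a skip-free match plan spelling $u'$. Its first action is therefore not *skip*, and has letter $u'_1$. So $(\pi,\sigma)$ enters *lost* in the first step, and minimisation fails.

*Part 2.* A plan of agent 2 that offers and stops in the first step succeeds against every non-refusing plan, so it is blameless.

Let $u$ be the only word in $U^k$. If $v$ answers $u$, then $\tau_v$ is blameless by (b), (c) and (d). Conversely, let $\pi$ be blameless. Exactly the answer plans succeed against a skip-free plan that offers at the first step and never stops, so $\pi$ is an answer plan. By (a), success is possible against every $\sigma(u,w)$, so $\pi$ achieves it. By (b), $v(\pi)$ answers $u$. ∎

**Proof of Lemma 2.** Put $N=2^\ell$. A binary word is an $N$-pulse if and only if it has no $N$ consecutive zeros and successive ticks are exactly $N$ apart. A monitor can check this with a counter and two flags. It uses $\ell+O(1)$ bits and formulas of size polynomial in $\ell$. The same holds for $N+1$.

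Let $X=\{0,1\}^2$ and write $w=(y,z)$. The monitor $\mathcal K$ checks that $y$ is an $N$-pulse. The monitor $\mathcal A$ accepts if $z$ is not an $(N+1)$-pulse or $\mathcal D$ accepts $(u,v,y\wedge z)$, where $\wedge$ is taken bitwise. By the Chinese remainder theorem, the conjunctions of an $N$-pulse and an $(N+1)$-pulse are exactly the $L$-pulses. So answers and certificates coincide.

For the variant, let $\mathcal K$ accept every word, and let $\mathcal A$ also accept whenever $y$ is not an $N$-pulse. ∎

**Proof of Lemma 3.** In both constructions, $v$ has a binary track $e$, and the checker rejects if $c_1=1$ and $c\ne e$. In any certificate, $e$ is therefore the pulse with ticks $1,L+1,2L+1,\dots$. We assume this from now on.

A *block* runs from one tick of $e$ up to, but excluding, the next. There are $b=\lfloor(k-1)/L\rfloor$ blocks, each of length $L$, and the remaining suffix is ignored. Each $L$-pulse ticks once in every block, always at the same offset, and every offset occurs.

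A *tile* is a pair in $\Delta^2$, consisting of an upper and a lower symbol. A *line* is a word of tiles. A non-empty sequence of lines is *locally correct* if *Step* accepts every line, *First* accepts the upper word of the first line, and *Last* accepts the lower word of the last. The empty sequence is locally correct exactly when the flag is set. A sequence is *glued* if the lower word of each line equals the upper word of the next. Thus $h\in H(W)$ if and only if some sequence of $h$ lines of length $W$ is locally correct and glued.

*The checker $\mathcal D_1$.* A second track of $v$ holds one tile per position, so that each block is a line. The checker verifies local correctness. For the ticks of $c$ in any two consecutive blocks, it also verifies that the lower symbol at the first equals the upper symbol at the second. This holds for all pulses exactly when the lines are glued. So a certificate exists if and only if $b\in H(L)$.

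*The checker $\mathcal D_2$.* Let $U=\{0,1\}\times\Delta^2$ and $W=2^L$. The bits of $u$ in block $j$, least significant first, form its *address* $\alpha_j$. The tile of a block is the tile of $u$ at its first position. Divide the blocks into lines by cutting after each address $W-1$, and discard any unfinished line. Call $u$ *faulty* if one of the following holds.

1. $b\ge1$ and $\alpha_1\ne0$.
2. $\alpha_{j+1}\not\equiv\alpha_j+1\pmod W$ for some $j<b$.
3. The sequence of lines is not locally correct.
4. Two blocks in consecutive lines have the same address, but the lower symbol of the earlier block differs from the upper symbol of the later one.

Without faults 1 and 2, there are exactly $h=\lfloor b/W\rfloor=\lfloor(k-1)/(LW)\rfloor$ lines, each with addresses $0,\dots,W-1$. Faults 3 and 4 are then absent exactly when the lines are locally correct and glued. Hence a fault-free word of length $k$ exists if and only if $h\in H(W)$.

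It remains to make the faulty words exactly those with certificates. The first letter of $v$ names a type of fault, and a further track marks positions. Faults 1 and 3 are checked directly.

For fault 2, the checker requires exactly one mark, in a block $j<b$. It computes the bit of $\alpha_j+1$ at the marked offset. This is the marked address bit, flipped if all earlier bits of the block are 1. If $c$ ticks at the mark, the checker requires the address bit at the next tick to differ from the computed bit. Exactly one pulse ticks at the mark, so all pulses are accepted exactly when the mark identifies an incorrect increment.

For fault 4, the checker requires exactly two marked blocks, lying in consecutive lines and having mismatched symbols. It also requires their address bits at the ticks of $c$ to agree. This holds for all pulses exactly when the two addresses are equal.

Both checkers need only remember states of *First*, *Step* and *Last*, and a bounded number of tiles and flags. They ignore unfinished blocks and lines by committing the result of a check only when the relevant block or line is completed. Their size is therefore polynomial and independent of $L$. ∎

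### A.2 Automata for the Working Horizons

Fix an instance with $g$ agents. For some $M$, there are two NFAs over joint actions, each with at most $M$ states, accepting the successful and the unsuccessful joint plans respectively. Only their initial states depend on the starting state.

In general $M$ is exponential in the input size: take products of the domain with NFAs for $\omega$ and $\neg\omega$, which have exponential size [6]. For simple instances $M=2^{n+1}$ suffices, by recording the current state and whether the goal has been reached.

**Lemma 4.** *The horizons at which avoidance works are the positive lengths accepted by a unary NFA with at most $Z_A=M\,2^{gM^2}$ states. The horizons at which minimisation fails are the positive lengths accepted by one with at most $Z_{\min}=M\,2^{gM^2 2^{M^2}}$ states.*

*Proof.* For each agent, an NFA with $M^2$ states recognises the relation $\pi'\not\preceq\pi$. It guesses a scenario and checks that $\pi'$ succeeds while $\pi$ fails. Guessing $\pi'$, determinising and complementing gives a DFA with $2^{M^2}$ states for the blameless plans.

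A plan $\pi$ is not minimal exactly when some $\pi'$ satisfies $\pi\preceq\pi'$ and $\pi'\not\preceq\pi$. The first condition has a DFA with $2^{M^2}$ states. So the non-minimal plans have an NFA with $M^2 2^{M^2}$ states, and the minimal plans have a DFA with $2^{M^2 2^{M^2}}$ states.

For avoidance, guess a successful joint plan and a blameless plan for each agent, all of the same length. For minimisation, guess an unsuccessful joint plan and check that every component is minimal. ∎

For simple instances, put $Y=M^2=2^{2n+2}$. Then
$$Z_A\le2^{3Y}\le\exp_2(2n+4),\qquad Z_{\min}\le2^{3Y2^Y}\le\exp_3(2n+4).\tag{4}$$

We use three standard facts about a unary NFA with $Z$ states.

- By pumping, its least accepted positive length is at most $Z$. If it accepts finitely many lengths, they are all at most $Z$.
- By the subset construction, its least rejected positive length is at most $2^Z$.
- Deciding whether it rejects some positive length is in NP: guess the length in binary and use repeated squaring of the transition matrix.

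### A.3 Bounds on the Horizon

**Proof of Theorems 1, 2 and 3.** All upper bounds follow from Lemma 4, the estimates (4) and the first two facts above.

For the examples we use three fixed row systems. Equality, order and successor on binary numbers are recognised by finite automata, so the following descriptions define DFAs independent of $W$.

- $\mathcal R_1$: A row holds two $W$-bit numbers $(d,\rho)$. Initially $d\ge1$ and $\rho=0$. A step keeps $d$, and replaces $\rho$ by $\rho+1$ if $\rho+1<d$ and by 0 otherwise. The last row must have $\rho\ne0$. The flag is set. The missing heights are exactly the positive multiples of $\Lambda(W)=\operatorname{lcm}(1,\dots,2^W-1)$.
- $\mathcal R_2$: A $W$-bit counter starts at 0 and is incremented without overflow. Any last row is allowed and the flag is set, so $H(W)=\{0,\dots,2^W-1\}$.
- $\mathcal R_3$: The counter is the same, but the last row must be all ones and the flag is unset, so $H(W)=\{2^W-1\}$.

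Nair [11] proved that $\operatorname{lcm}(1,\dots,t)\ge2^t$ for $t\ge7$. Hence $\Lambda(W)\ge2^{2^W-1}$ for $W\ge3$.

For minimisation, choose $\ell=n-O(1)$ so that the instance has at most $n$ propositions, and add unused ones if necessary. Put $W=2^L\ge\exp_2(2\ell)$. By (2):

- with $\mathcal R_1$, the first working horizon is $LW\Lambda(W)+1\ge2^{2^W}\ge\exp_4(2\ell)$;
- with $\mathcal R_2$, the working horizons are exactly those greater than $LW2^W\ge\exp_3(2\ell)$;
- with $\mathcal R_3$, the first failing horizon is $LW(2^W-1)+1\ge\exp_3(2\ell)$.

For avoidance, choose $2\ell=n-O(1)$. By (1), with $\mathcal R_3$ the first working horizon is $L(2^L-1)+1\ge\exp_2(2\ell)$. With $\mathcal R_1$ the first failing horizon is $L\Lambda(L)+1\ge\exp_3(2\ell)$. ∎

**Proof of Corollary 1.** Take the minimisation instance for $\mathcal R_3$. The comparison in (3) is strict, as witnessed by a skip-free plan that offers at the first step and never stops. So no match plan of covered length is minimal. The proof of Lemma 1 gives a minimal match plan at every uncovered length. The shortest minimal match plan therefore has length at least $\exp_3(2\ell)$.

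Now suppose that an NFA with $Z$ states accepts exactly the minimal plans. Take an accepting run on a match plan and remove all cycles after the first action. This gives a minimal match plan of length at most $Z$, so $Z\ge\exp_3(2\ell)$. ∎

### A.4 Complexity Results

**Lemma 5.** *Let $d\in\{1,2\}$ and let $A$ be a language in $(d+1)$-NEXPTIME. There are a polynomial $q'$ and a polynomial-time map from inputs $x$ to row systems over a fixed alphabet such that, for every $W\ge\exp_d(q'(|x|))$, we have $x\in A$ if and only if $H(W)\ne\{0,1,2,\dots\}$.*

*Proof.* Let $A$ be accepted in nondeterministic time $2^s$, where $s=\exp_d(q(|x|))\ge|x|$ for a polynomial $q$. The Cook–Levin construction gives a 3-CNF formula that is satisfiable exactly when $x\in A$. It has $2^{O(s)}$ variables and clauses, and each clause can be computed from $x$ and its index in space $O(s)$.

Let $p_j$ be the $j$th prime. The primes indexed by the variables have $O(s)$ bits and can be found by trial division in space $O(s)$. A number $t\ge1$ encodes the assignment in which variable $j$ is true exactly when $p_j$ divides $t$. Every assignment is encoded by some $t$.

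Consider a fixed nondeterministic one-tape machine that works in rounds. At the beginning of the first round it guesses a clause, computes the primes of its variables, and sets one residue for each to 0. In every round it increments these residues modulo their primes and then enters a resting state. After round $t$, this state is *violated* if the clause is false under the assignment encoded by $t$, and *satisfied* otherwise.

Every round terminates on every branch and uses space $O(s)$, so it takes $2^{O(s)}$ steps. Let $q'$ be $q$ plus a sufficiently large constant. Then the machine fits in $W$ cells and each round takes fewer than $2^W$ steps.

A row holds a configuration of this machine and a $W$-bit clock. The first row holds the initial configuration on $x$ and clock value 0. A step increments the clock modulo $2^W$. It also performs one move of the machine, unless the machine is resting and the old clock value is non-zero, in which case the configuration is kept. A last row is accepted if its clock is non-zero or its state is *violated*. The flag is set. Here *Step* and *Last* are fixed DFAs, and *First* has size $O(|x|)$.

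Every number not divisible by $2^W$ is a height. In row $t2^W$, for $t\ge1$, the machine is resting after exactly $t$ rounds. So $t2^W$ is a height if and only if the assignment encoded by $t$ falsifies some clause. A height is therefore missing exactly when the formula is satisfiable. ∎

**Proof of Theorem 4.** *Membership for GIVEN.* Success of a given joint plan can be checked in polynomial time. Blamelessness is thus in coNP, and guessing the required plans puts avoidance in $\Sigma_2^p$.

A plan $\pi$ is not minimal if there exist a plan $\pi'$ and a scenario where $\pi'$ does better, such that in all scenarios $\pi'$ does at least as well. Minimality is therefore in $\Pi_2^p$. Guessing an unsuccessful joint plan and checking its components puts failure of minimisation in $\Sigma_3^p$.

*Membership for SOME and EVERY.* The automata of Lemma 4 have doubly exponential size for avoidance and triply exponential size for minimisation. Their states can be stored, and their transitions tested, in exponential and doubly exponential space respectively. Guessing a non-empty accepting path and applying Savitch's theorem gives EXPSPACE for SOME with avoidance, and 2EXPSPACE for EVERY with minimisation.

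For the other two problems, construct the automaton explicitly and run the NP test for a rejected positive length. This gives co-2NEXPTIME for EVERY with avoidance, and 3NEXPTIME for SOME with minimisation.

*Hardness for GIVEN.* Take a quantified Boolean formula $\forall u\,\exists v\,\forall w\,\varphi$, padded so that each block has $k$ variables. Let $U=V=X=\{0,1\}$ and let $\mathcal K$ accept every word. Let $\mathcal A$ keep the last $k$ letters in a shift register and accept when they satisfy $\varphi$. Then $k$ is covered exactly when the formula is true, so Lemma 1 gives $\Pi_3^p$-hardness for minimisation. Taking $|U|=1$ and formulas $\exists v\,\forall w\,\varphi$ gives $\Sigma_2^p$-hardness for avoidance.

*Hardness for the space classes.* Let $d\in\{1,2\}$. Fix a one-tape machine that uses space $\exp_d(q(|x|))$ for a polynomial $q$, and makes at least one move before accepting. Its configurations on input $x$, with the flag unset, form a row system. At every sufficient width, this system has a height exactly when the machine accepts $x$.

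Since $L\ge\exp_1(\ell)$ and $2^L\ge\exp_2(\ell)$, a polynomial value of $\ell$ gives sufficient width. For $d=1$, equation (1) reduces acceptance to SOME with avoidance. For $d=2$, equation (2) reduces rejection to EVERY with minimisation. The class 2EXPSPACE is closed under complement.

*Hardness for the time classes.* Apply Lemma 5 and take $\ell=q'(|x|)$. For $d=1$, equation (1) shows that avoidance works at every horizon if and only if $x\notin A$. For $d=2$, equation (2) shows that minimisation works at some horizon if and only if $x\in A$.

Each reduction uses fixed alphabets, so the number of actions is bounded. In the avoidance instances, the rule works exactly when agent 1 has a blameless plan, by Lemma 1. The membership arguments also apply to a single agent, which proves the remark following the theorem. ∎
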